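# Forbearance near the upper boundary of the credible set in bank monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bank monitoring model of Hernández Santibáñez, Possamaï and Zhou, the best contracts on the upper boundary of the credible set are known explicitly. We ask whether the investor ever offers them. If the pool has at least two loans and the bank's discount rate $r$ is positive and below an explicit bound, he never does, whatever the proportions of the types and their reservation utilities. In particular, every optimal menu makes the bad bank shirk. The cause is a singularity: away from the straight part of the boundary, the value of hiring the good bank rises with exponent $\min\{1/2,\lambda_*/(r+\lambda_*)\}$, where $\lambda_*$ is the smallest default intensity of the monitored pool. For $r=0$ we compute this value and an optimal contract exactly, for every pool size, in a region with non-empty interior. When shirking affects defaults strongly enough, we also show that a competitive market has an equilibrium if and only if $r=0$.

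## 1 Introduction

Since Sannikov [13], continuous-time moral hazard has been studied with the Agent's continuation value as the state variable. Cvitanić, Wan and Yang [4] added a hidden type. The Principal must then follow the values of both types, and the pairs that contracts can deliver form the *credible set*.

Hernández Santibáñez, Possamaï and Zhou [6] applied this method to the securitisation model of Pagès [10] and Pagès and Possamaï [11], a relative of the model of Biais, Mariotti, Rochet and Villeneuve [2]. A bank, good or bad, monitors a pool of loans for an investor. The authors of [6] computed the credible set and gave explicit contracts on its boundary. On the straight part of the upper boundary both types always monitor, and the best contract is that of [11]. Inside the set they obtained a system of Hamilton–Jacobi–Bellman equations, which they did not solve. The recent work of Alonso Alvarez, Ekren and Huang [1] treats the corresponding equation for diffusions through viscosity solutions and numerical methods.

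We ask whether the explicit contracts on the upper boundary are ever part of an optimal menu. One might expect so. Payoffs are linear in effort, so any shirking has a first-order cost. When monitoring is very valuable and good banks are rare, it seems best to offer everyone the contract that keeps the bad bank monitoring.

This expectation fails. For pools of at least two loans, and under the bound on $r$ in Assumption 2.1, we prove the following.

* The value of hiring the good bank has infinite slope at the straight part of the boundary, and we find the exact exponent (Theorem 4.1). The only exception occurs when $r=0$ and the bank's stake is large enough to avoid all liquidation.
* For $r=0$, we solve this control problem explicitly in a two-dimensional region along the boundary (Theorem 4.2). This gives optimal shutdown contracts inside the credible set.
* With the same exception, no optimal menu contains a contract on the upper boundary (Theorem 5.1). This includes cases where each type, if known, would be made to monitor at all times.
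* When shirking affects defaults strongly enough, we find the order of the gain from screening outside critical cases (Theorem 5.2). In that setting a competitive market with $r>0$ has no equilibrium, for any proportions of the types (Theorem 6.1).

The square root comes from *forbearance*. After a default, the investor keeps the pool alive with a stake slightly too small to make the bad bank monitor, and suspends payments until the stake has grown back. The good bank keeps monitoring. A shortfall $\eta$ saves the investor an amount of order $\eta$. A bad bank taking this contract gains only order $\eta^2$, because her temptation to shirk has size $\eta$ and lasts for a time of order $\eta$. The second exponent comes from weakening incentives at a distant date, which the bank discounts and the investor does not.

Comparing first-order gains with second-order losses is classical in screening, as in Mussa and Rosen [9]. Screening through unequal patience goes back to Landsberger and Meilijson [7]. Spells without pay appear in Zhu [15] under pure moral hazard, and in the delayed contracts of [6]. In static models with limited liability, Gottlieb and Moreira [5] give conditions under which one contract is optimal, while Martimort, Poudou and Thomas [8] use effort distortions to screen. Zhang, Tian, Sun and Duenyas [14] screen a private effort cost when Poisson arrivals are good news. Our equilibrium notion follows Rothschild and Stiglitz [12], whose model Chassagnon and Chiappori [3] extended to hidden effort. We know of no earlier description of this singularity, nor of an explicit interior solution of the model of [6].

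Section 2 presents the model, and Section 3 treats permanent monitoring. Section 4 studies the value function near the boundary, Section 5 the optimal contracts, and Section 6 competition. The proofs are in the Appendix.

**Notations.** We write $a^+=\max\{a,0\}$. Derivatives of concave functions are right derivatives. Positive constants $c,C$ may change from line to line and never depend on the proportions of the types. Inside time integrals, $j$ denotes the current number of loans.

## 2 The model

### 2.1 Preliminaries

We use the model of [6]. The pool starts with $I\ge2$ loans, each paying $\mu>0$ per unit time until it defaults. Suppose that $j$ loans remain and the bank leaves $k$ of them unmonitored. Then she receives a private benefit $Bk$, with $B>0$, and defaults arrive at rate $\alpha_j(j+\varepsilon k)$, with $\alpha_j,\varepsilon>0$. The investor observes defaults but not $k$. We write $\mathbb E^k$ for expectation under the strategy $k$.

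A contract $\Psi=(\theta,D)$ consists of two predictable processes. At a default, the pool is maintained with probability $\theta_t$ and liquidated otherwise. It ends at time $\tau$. The non-decreasing process $D$ records payments to the bank, possibly with an initial lump sum. As in [6], we require $\mathbb E^0[e^{a\tau}(\int_0^\tau e^{-rt}\mathrm dD_t)^2]<\infty$ for some $a>0$.

The bank discounts at rate $r\ge0$. She values a unit of cash at $\rho_g$ if she is good and at $\rho_b\in(0,\rho_g)$ if she is bad. The types have probabilities $p_g,p_b\in(0,1)$. Put $\beta=B/\rho_b$ and $\vartheta=\rho_b/\rho_g$. Measured in cash, the bad bank's value is
$$X_t=\operatorname*{ess\,sup}_k\ \mathbb E^k_t\Big[\int_t^\tau e^{-r(s-t)}(\mathrm dD_s+\beta k_s\,\mathrm ds)\Big].$$
The good bank's value $Y_t$ is defined with $\vartheta\beta$ in place of $\beta$. The initial values $X_0,Y_0$ include the initial lump sum. We set
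$$\lambda_j=j\alpha_j,\qquad \delta_j=\varepsilon\lambda_j,\qquad b_j=\frac{\beta}{\varepsilon\alpha_j},\qquad \ell_j=\frac{\beta j}{r+\lambda_j+\delta_j},\qquad \lambda_*=\min_j\lambda_j,$$
$$M=\frac{\varepsilon\mu}{\beta},\qquad \Gamma_j=\sum_{i\le j}b_i,\qquad F_j=\sum_{i\le j}\frac{\mu}{\alpha_i},\qquad \Gamma=\Gamma_I,\qquad F=F_I.$$
Note that $\delta_jb_j=\beta j$ and $\mu j=M\lambda_jb_j$. The following condition is in force throughout. It holds automatically when $r=0$.

**Assumption 2.1.** $2r<M\lambda_*$.

### 2.2 The bank's problem

We recall the martingale representation of [11, Proposition 3.2] and [6, Section 3.1]. Let $Z_t\ge0$ be the bad bank's value after a default at $t$ if the pool is maintained, with $\theta_t=0$ for the last loan. Her expected loss at a default is $h_t=X_{t-}-\theta_tZ_t\le X_{t-}$. Between defaults,
$$\mathrm dX_t=\big(rX_t+\lambda_jh_t-\delta_j(b_j-h_t)^+\big)\mathrm dt-\mathrm dD_t. \tag{2.1}$$
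She monitors all loans when $h_t\ge b_j$ and none otherwise. As in [6], an indifferent bank monitors. Conversely, a bounded non-negative process with these dynamics and jumps, vanishing at $\tau$, is her value. The same statements hold for $Y$, with threshold $\vartheta b_j$.

We write $\mathbb E^g,\mathbb E^b$ for expectation under the two optimal strategies. The investor's profit from type $i$ and the bad bank's expected shirking are
$$J^i=\mathbb E^i\Big[\int_0^\tau\mu j\,\mathrm dt-D_\tau\Big],\qquad S=\mathbb E^b\Big[\int_0^\tau k_t\,\mathrm dt\Big].$$

### 2.3 The credible set and the gap

The credible set consists of the attainable pairs $(X_0,Y_0)$. Its upper boundary gives the largest $Y_0$ for each $X_0$. We recall two facts from [6, Sections 4.4 and 5.1.1], needed only for Theorem 5.1.

**(U1)** The upper boundary is the graph of an increasing function on $[\ell_I,\infty)$. It starts at $(\ell_I,\vartheta\ell_I)$, has slope greater than one on $[\ell_I,b_I)$, and equals the identity on $[b_I,\infty)$.

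**(U2)** The boundary is absorbing, and on it $\theta=0$ while $X<b_I$. A payment there would move the pair off the boundary. Thus a contract starting on it with $\ell_I<X_0<b_I$ pays nothing, and liquidates at a default, until the deterministic time at which the pair reaches $(b_I,b_I)$.

We call $G=X-Y$ the *gap*.

**Lemma 2.1.** *Let $\kappa_t\in\{0,1\}$ indicate that the good bank shirks. For every contract:*

*(i) $0\le G\le C$ and $G_0\le(1-\vartheta)\beta S$.*

*(ii) $G_t=\mathbb E^g_t[\int_t^\tau e^{-r(s-t)}u_s\,\mathrm ds]$, where*
$$u=\delta_j(b_j-h)^++\kappa\delta_j(h-\vartheta b_j)\ \ge\ c\big(\kappa+\min\{1,(b_j-h)^+\}\big).$$

*(iii) $(b_j-X_t)^+\le C\sqrt{G_t}$ for $t<\tau$.*

In particular, $G_0=0$ if and only if the bad bank always monitors. The good bank then always monitors too, and $X_0\ge b_I$.

### 2.4 Formulation of the investor's problem

A *menu* is a pair $(\Psi_g,\Psi_b)$ satisfying the participation constraints $\rho_gY_0(\Psi_g)\ge R^g$ and $\rho_bX_0(\Psi_b)\ge R^b$, together with the truth-telling constraints. Since $G\ge0$, the latter read
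$$Y_0(\Psi_b)\le Y_0(\Psi_g)\le X_0(\Psi_g)\le X_0(\Psi_b). \tag{2.2}$$
The screening value $v_0$ is the supremum of $p_gJ^g(\Psi_g)+p_bJ^b(\Psi_b)$ over menus. The value of hiring the good bank is
$$V(x,\zeta)=\sup\{J^g:\ X_0=x,\ G_0=\zeta\}.$$
In the notation of [6], this is $\widehat V^g_I(\rho_bx,\rho_g(x-\zeta))$.

## 3 The case of permanent monitoring

Contracts with zero gap are those studied in [11], where the solution is explicit under further conditions on the parameters. We need only the following properties. Start from $w_0=0$ and $\gamma_0=0$. Given $w_{j-1}$, let $\gamma_j$ be the smallest maximiser on $[b_j,\infty)$ of
$$Q_j(x)=\frac{\mu j-rx}{\lambda_j}+w_{j-1}(x-b_j).$$

**Proposition 3.1.** *There are concave non-decreasing functions $w_j$ on $\mathbb R_+$ that vanish at $0$, are linear on $[0,b_j]$, are $C^1$ on $[b_j,\infty)$, and are constant on $[\gamma_j,\infty)$. For $x\ge b_j$ they satisfy $Q_j\le w_j\le F_j$ and*
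$$\max_{b_j\le h\le x}\Big\{\mu j-rx+w_j'(x)(rx+\lambda_jh)+\lambda_j\big(w_{j-1}(x-h)-w_j(x)\big)\Big\}\le0, \tag{3.1}$$
*with equality for $x\le\gamma_j$. Moreover $\gamma_1=b_1$, and $b_j+b_{j-1}\le\gamma_j\le b_j+\gamma_{j-1}$ for $j\ge2$.*

*Put $v(x)=w_I(x)-x$. Then $V(x,0)=v(x)$ for $x\ge b_I$.*

The value is attained by the following contract $\Pi(x)$. It pays $(x-\gamma_I)^+$ at once. Afterwards it pays only when $X=\gamma_j$, at the rate that holds $X$ constant. It uses a Borel maximiser $h$ in (3.1), with $h=b_j$ at $\gamma_j$, and sets
$$\theta=\min\{1,(X-h)/b_{j-1}\},\qquad Z=\max\{X-h,b_{j-1}\}. \tag{3.2}$$
For $r=0$ we have $\gamma_j=\Gamma_j$, we may take $h=b_j$ everywhere, and
$$w_j(x)=Mb_j+\int_0^\infty e^{-s}w_{j-1}(x-b_j+b_js)\,\mathrm ds,\qquad x\ge b_j. \tag{3.3}$$

## 4 Value function of the investor near the upper boundary

### 4.1 The exponent

Define
$$\nu=\min\Big\{\frac12,\ \frac{\lambda_*}{r+\lambda_*}\Big\}.$$
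We call the parameters *regular* if $r<\lambda_*$, or if $r>\lambda_*$ and only one $j$ has $\lambda_j=\lambda_*$.

**Theorem 4.1.** *(i) Let $x\ge b_I$, with $x<\Gamma$ if $r=0$. For all sufficiently small $\zeta>0$,*
$$V(x,\zeta)\ge v(x)+c\,\zeta^{\nu}.$$

*(ii) For each $\nu'\in(0,\nu)$ there is $C$ such that every contract satisfies*
$$J^g\le v(X_0)+C\,G_0^{\nu'}.$$
*For regular parameters this also holds with $\nu'=\nu$.*

**Remark 4.1.** The exception in (i) is necessary. Counting defaults gives $\mathbb E^k[\int_0^\tau\mu(j+\varepsilon k)\mathrm dt]\le F$. Hence, when $r=0$,
$$J^b+X_0\le F-(\varepsilon\mu-\beta)S,\qquad J^g+Y_0\le F-(\varepsilon\mu-\vartheta\beta)\,\mathbb E^g\Big[\int_0^\tau k\,\mathrm dt\Big]. \tag{4.1}$$
For $x\ge\Gamma$ we have $v(x)=F-x$, so Lemma 2.1(ii) gives $V(x,\zeta)\le v(x)+C\zeta$.

### 4.2 An explicit solution without impatience

Let $r=0$, so that $\ell_j=\varepsilon b_j/(1+\varepsilon)$. Put
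$$q_j(x)=\Big(\frac{x-\ell_j}{b_j-\ell_j}\Big)^{1/(1+\varepsilon)},\qquad \ell_j\le x\le b_j.$$
Suppose that payments are suspended and any default leads to liquidation. Then $q_j(x)$ is the probability that a monitored pool survives while $X$ grows from $x$ to $b_j$.

Fix $\xi>0$, which will be the multiplier on the gap. Starting from $\Phi_0=0$, define for $x\ge b_j$
$$\Phi_j(x)=Mb_j+\int_0^\infty e^{-s}\Phi_{j-1}(x-b_j+b_js)\,\mathrm ds. \tag{4.2}$$
Let $K_j=\Phi_j(b_j)+(\xi-M)b_j>0$, and let $a_j\in(\ell_j,b_j)$ be the unique solution of
$$q_j(a_j)^{-\varepsilon}-q_j(a_j)=\Big(1+\frac1\varepsilon\Big)\frac{Mb_j}{K_j}. \tag{4.3}$$
Complete the definition by
$$\Phi_j(x)=\begin{cases}Mb_j-\xi x+K_jq_j(x),&a_j\le x\le b_j,\\ x\,\Phi_j(a_j)/a_j,&0\le x\le a_j.\end{cases} \tag{4.4}$$
We write $\Phi_j^\xi$ when the dependence on $\xi$ matters.

For $x\in[a_I,\Gamma]$, the *forbearance contract* $\Pi^\xi(x)$ starts from $X_0=x$ and follows (2.1) with
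$$h=\min\{X,b_j\},\qquad \theta=\min\{1,(X-h)/a_{j-1}\},\qquad Z=\max\{X-h,a_{j-1}\}.$$
It pays only when $X=\Gamma_j$, at rate $\lambda_jb_j$. Compared with (3.2), the pool is more likely to survive a liquidation lottery, but a surviving bank restarts below the bad type's monitoring threshold. Let $\zeta^\xi(x)$ denote the gap of this contract, and set
$$\xi_0=\frac1{1-\vartheta}\Big(1+\Big(1+\frac1\varepsilon\Big)^2\frac{F}{\min_jb_j}\Big).$$

**Theorem 4.2.** *Let $r=0$.*

*(i) For $\xi\ge\xi_0$, every contract satisfies*
$$J^g+Y_0-\xi G_0\le\Phi_I^\xi(X_0). \tag{4.5}$$
*Under $\Pi^\xi(x)$ the good bank always monitors, and equality holds.*

*(ii) Let $b_I\le x<\Gamma$. Then $\zeta^\xi(x)$ is positive, is continuous in $(\xi,x)$, and tends to $0$ as $\xi\to\infty$. For $0<\zeta\le\zeta^{\xi_0}(x)$,*
$$V(x,\zeta)=\zeta-x+\min_{\xi\ge\xi_0}\big\{\Phi^\xi_I(x)+\xi\zeta\big\},$$
*and this value is attained by a forbearance contract.*

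*(iii) Let $P_j(x)$ be the probability under $\Pi(x)$ that the default leaving $j$ loans occurs with $\theta<1$ and the pool is maintained. For $b_I\le x<\Gamma$,*
$$\lim_{\zeta\downarrow0}\frac{V(x,\zeta)-v(x)}{\sqrt\zeta}=\mu\Big(\frac2\beta\sum_{j=1}^{I-1}\frac{P_j(x)}{\alpha_j}\Big)^{1/2}>0.$$

For $r>0$ we have determined the exponent but not the corresponding constant.

## 5 Optimal contracts

### 5.1 Shutdown contract

The shutdown problem of [6] is to maximise $J^g$ subject to $\rho_bX_0\le R^b$ and $\rho_gY_0\ge R^g$.

**Corollary 5.1.** *Let $r=0$, $x=R^b/\rho_b$ and $\zeta=x-R^g/\rho_g$. Suppose that $b_I\le x<\Gamma$ and $0<\zeta\le\zeta^{\xi_0}(x)$. Choose $\xi\ge\xi_0$ with $\zeta^\xi(x)=\zeta$. Then $\Pi^\xi(x)$ is an optimal shutdown contract.*

Indeed, (4.5) bounds $J^g$ by $\Phi^\xi_I(X_0)+\xi X_0-(1+\xi)Y_0$. This increases in $X_0$ and decreases in $Y_0$, and $\Pi^\xi(x)$ attains it with both constraints binding.

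### 5.2 Screening contract

**Theorem 5.1.** *If $r>0$, no optimal menu contains a contract on the upper boundary of the credible set. In particular, the bad bank shirks with positive probability in every optimal menu. If $r=0$, no optimal menu contains a contract on that boundary with $X_0<\Gamma$.*

The next theorem compares values, so it does not require an optimal menu to exist. If the bad bank always monitors, the four numbers in (2.2) coincide. The best such menu therefore earns
$$v_{\mathrm m}=\max_{x\ge x_R}v(x),\qquad x_R=\max\{b_I,\ R^g/\rho_g,\ R^b/\rho_b\}.$$
To isolate the effect of adverse selection, we use a condition under which shirking is undesirable when the type is known. It holds for all large $\varepsilon$ when the other parameters are fixed, as does Assumption 2.1.

**Assumption 5.1.** $(\varepsilon\mu-\beta)j>(r+\lambda_j)F+r(1+\varepsilon)\Gamma$ for every $j$.

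**Lemma 5.1.** *Under Assumption 5.1, $v(b_I)>0$ and every contract satisfies $J^b\le v(X_0)-cS$.*

Both assumptions remain true with $\vartheta\beta$ in place of $\beta$. Either type, if publicly known, would therefore be made to monitor at all times.

**Theorem 5.2.** *Suppose that $r>0$ or $x_R<\Gamma$. Then for every $p_g\in(0,1)$,*
$$v_0-v_{\mathrm m}\ge c\,p_g^{1/(1-\nu)}.$$
*Suppose in addition that Assumption 5.1 holds, the parameters are regular, and $p_g\le1/2$. Then $v_0-v_{\mathrm m}\le Cp_g^{1/(1-\nu)}$. Moreover, every menu earning at least $(v_0+v_{\mathrm m})/2$ satisfies*
$$c\,p_g^{1/(1-\nu)}\le S(\Psi_b)\le C\,p_g^{1/(1-\nu)}.$$

The power $1/(1-\nu)$ equals $2$ for $r\le\lambda_*$ and $1+\lambda_*/r$ for $r>\lambda_*$.

## 6 Extension: competing investors

Let the reservation utilities be zero. A *competitive equilibrium* is a pair $(\Psi_g,\Psi_b)$ satisfying (2.2) and two further conditions.

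* No contract loses money on its takers. Thus $J^g(\Psi_g)\ge0$ and $J^b(\Psi_b)\ge0$ if the contracts differ, and $p_gJ^g+p_bJ^b\ge0$ if they coincide.
* No entrant can post one or two contracts and earn a positive expected profit from the banks that strictly prefer them.

**Theorem 6.1.** *Under Assumption 5.1, for every $p_g\in(0,1)$, a competitive equilibrium exists if and only if $r=0$.*

In [12], an equilibrium exists when good types are rare enough. Here Theorem 4.1 makes a small subsidy to the bad type profitable at every proportion.

## Appendix A. Proofs for the gap and for permanent monitoring

We drop the index $j$ from $b_j,\lambda_j,\delta_j$ when it is the current pool size. Under every strategy, $\tau$ is stochastically dominated by a sum of independent exponential variables with rates $\lambda_1,\dots,\lambda_I$.

**Proof of Lemma 2.1.** *(i)* Each type can copy the other's strategy. Hence $0\le G_t\le(1-\vartheta)\beta\,\mathbb E_t^b[\int_t^\tau k\,\mathrm ds]\le C$.

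*(ii)* Let $\kappa$ be the shirking indicator of type $i$, and put $f=\delta(b-h)^++\kappa\delta h\ge0$. The jumps of $X$ at defaults have compensator $-(\lambda+\kappa\delta)h\,\mathrm dt$. By (2.1), the process $e^{-rt}X_t+\int_0^te^{-rs}(\mathrm dD_s+f_s\,\mathrm ds)$ is a local martingale.

By (i), $X$ is at most a constant plus the conditional expectation of the remaining discounted payments. Uniform integrability and monotone convergence then give
$$X_t=\mathbb E^i_t\Big[\int_t^\tau e^{-r(s-t)}(\mathrm dD_s+f_s\,\mathrm ds)\Big]. \tag{A.1}$$
Take $i=g$ and subtract $Y_t$ to obtain the formula, with $u=f-\kappa\vartheta\beta j$. If $\kappa=0$, then $u=\delta(b-h)^+$. If $\kappa=1$, then $u=\delta(\max\{b,h\}-\vartheta b)\ge(1-\vartheta)\delta b$. This proves the lower bound.

*(iii)* Suppose $X_t=b-\eta$ with $\eta>0$. Between defaults, and while $X\le b$, the process $X$ rises at speed at most $(r+\lambda)b$. For a time $\eta/(2(r+\lambda)b)$, unless a default occurs, we therefore have $h\le b-\eta/2$ and $u\ge c\eta$. Over this bounded time, the discount factor and the probability of no default are bounded below. By (ii), $G_t\ge c\eta^2$. ∎

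**Lemma A.1.** *Let $\varphi_1,\dots,\varphi_I$ be bounded, Lipschitz, concave and non-decreasing on $\mathbb R_+$, and let $\varphi_0=0$. If $\kappa$ is the shirking indicator of type $i$, then*
$$J^i+X_0-\varphi_I(X_0)\le\mathbb E^i\Big[\int_0^\tau H^\varphi\,\mathrm dt\Big],$$
*where*
$$\begin{aligned}H^\varphi={}&\mu j-rX+\delta(b-h)^++\kappa\delta h+\varphi_j'(X)\big(rX+\lambda h-\delta(b-h)^+\big)\\&+(\lambda+\kappa\delta)\big(\theta\varphi_{j-1}(Z)-\varphi_j(X)\big).\end{aligned}$$

**Proof.** First, $\mathbb E^i[\int_0^\tau f\,\mathrm dt]$ is finite. For $i=b$ we have $f=\beta j\kappa$. For $i=g$ we have $f\le Cu$, and the expected integral of $u$ over $[n,n+1]$ is at most $e^r\mathbb E^g[G_n]\le C\,\mathbb P^g(\tau>n)$.

By (A.1) and Fubini's theorem, $X_0+r\mathbb E^i[\int_0^\tau X\,\mathrm dt]=\mathbb E^i[D_\tau+\int_0^\tau f\,\mathrm dt]$. Hence
$$J^i+X_0=\mathbb E^i\Big[\int_0^\tau(\mu j-rX+f)\,\mathrm dt\Big]. \tag{A.2}$$
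Now apply the change of variable formula for finite variation processes to $\varphi_j(X_t)\mathbf 1_{t<\tau}$. Payments can only lower this process, and its compensated default jumps form a martingale. Its drift consists of the last two terms of $H^\varphi$, and is bounded above because $x\varphi_j'(x)$ is bounded. The expected integral of the drift is thus at least $-\varphi_I(X_0)$. Adding (A.2) gives the claim. ∎

All contracts constructed below have bounded states, bounded payment rates and at most two bounded lump sums. They are therefore admissible.

**Lemma A.2.** *For a contract constructed from (2.1) in this way, put*
$$G^0_t=\mathbb E^0_t\Big[\int_t^\tau e^{-r(s-t)}\delta(b-h)^+\mathrm ds\Big].$$
*If $h_t-G^0_{t-}\ge\vartheta b$ at all times, the good bank always monitors and $G=G^0$.*

**Proof.** The computation leading to (A.1) shows that $X-G^0$ is the value of always monitoring. Since $G^0\ge0$, its expected loss at a default is at least $h_t-G^0_{t-}\ge\vartheta b$. The criterion of Section 2.2 applies. ∎

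**Proof of Proposition 3.1.** We argue by induction. The function $Q_j$ is concave and is non-increasing beyond $b_j+\gamma_{j-1}$. So $\gamma_j$ exists and $\gamma_j\le b_j+\gamma_{j-1}$. Set $w_j=Q_j(\gamma_j)$ on $[\gamma_j,\infty)$. On $[b_j,\gamma_j]$, solve backwards the equation
$$w_j'(x)=\min_{b\le h\le x}\frac{\lambda w_j(x)-\mu j+rx-\lambda w_{j-1}(x-h)}{rx+\lambda h}. \tag{A.3}$$
Its right side is continuous, is Lipschitz in $w_j$, and has the sign of $w_j-Q_j$.

If $w_j<Q_j$ at some point, then $w_j$ would decrease from there while $Q_j$ increases. This contradicts their equality at $\gamma_j$. Thus $w_j\ge Q_j$, $w_j'\ge0$ and $w_j'(\gamma_j)=0$. Equality in (3.1) follows on $[b_j,\gamma_j]$. Beyond $\gamma_j$, (3.1) reads $Q_j(x)\le Q_j(\gamma_j)$. Also $w_j\le Q_j(\gamma_j)\le F_j$.

Differentiating $e^{-\lambda t}w_j(X_t)$ and using (3.1) shows that $w_j(x)$ is the maximum of
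$$\int_0^\infty e^{-\lambda t}\big(\mu j-rX_t+\lambda w_{j-1}(X_t-h_t)\big)\mathrm dt$$
over deterministic paths from $x$ with $\mathrm dX=(rX+\lambda h)\mathrm dt-\mathrm dD$ and $b\le h\le X$. The feedback defining $\Pi$ attains this maximum. Its path exists because, below $\gamma_j$, its speed is a Borel function bounded between positive constants. The constraints are linear and the objective is concave, so $w_j$ is concave on $[b_j,\infty)$.

At $x=b$, equality in (3.1) gives
$$\lambda\big(w_j(b)-bw_j'(b)\big)=\mu j-rb+rb\,w_j'(b)>0.$$
The linear extension to $[0,b_j]$ therefore preserves concavity. For $j\ge2$, the slope of $Q_j$ on $[b_j,b_j+b_{j-1}]$ is at least
$$\frac{Q_{j-1}(b_{j-1})}{b_{j-1}}-\frac r{\lambda_j}=M-\frac r{\lambda_{j-1}}-\frac r{\lambda_j}>0.$$
Hence $\gamma_j\ge b_j+b_{j-1}$.

If $G_0=0$, then $\kappa=0$ and $h\ge b$. Concavity gives $\theta w_{j-1}(Z)\le w_{j-1}(X-h)$, so $H^w\le0$. Lemma A.1 yields $V(x,0)\le v(x)$, and every inequality is an equality under $\Pi(x)$.

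Finally, let $r=0$. The right side of (3.3) has derivative at most $w_{j-1}'(x-b_j)$. It therefore solves (A.3) on $[b_j,\infty)$, with minimiser $h=b_j$. It agrees with $w_j$ for large $x$, so uniqueness proves (3.3). By induction, $w_j$ is strictly increasing on $[0,\Gamma_j]$ and $\gamma_j=\Gamma_j$. ∎

## Appendix B. Proofs for the value function

**Proof of Theorem 4.2.**

*Step 1: the functions $\Phi_j$.* Direct differentiation gives
$$q_j'(b)=\frac1b,\qquad q_j(x)-xq_j'(x)=-\frac{\varepsilon}{1+\varepsilon}\big(q_j(x)^{-\varepsilon}-q_j(x)\big).$$
The first identity shows that (4.2) and (4.4) have the same derivative at $b$. The second, with (4.3), shows that $\Phi_j(a_j)=a_j\Phi_j'(a_j)$. By induction, $\Phi_j$ is $C^1$, concave and non-decreasing, and equals $F_j$ on $[\Gamma_j,\infty)$. Its initial slope $s_j$ is at most $F/\ell_j\le\varepsilon\xi_0$.

For $h\le x$ define
$$N(x,h)=Mb-\varepsilon\big(\xi+\Phi_j'(x)\big)(b-h)^++h\Phi_j'(x)+\Phi_{j-1}(x-h)-\Phi_j(x).$$
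Differentiating (4.2) and (4.4) shows that $N(x,\min\{x,b\})=0$ for $x\ge a_j$. At $x=a_j$ this reads
$$b-a_j=\frac{Mb}{\varepsilon(\xi+s_j)}. \tag{B.1}$$
For $x<a_j$ it follows that $N(x,x)=Mb-\varepsilon(\xi+s_j)(b-x)<0$.

For $h<b$ we have $\partial_hN\ge\varepsilon\xi-s_{j-1}\ge0$, where $s_0=0$. For $h>b$, (4.2) and concavity give
$$\partial_hN=\Phi_j'(x)-\Phi_{j-1}'(x-h)\le\Phi_{j-1}'(x-b)-\Phi_{j-1}'(x-h)\le0.$$
Thus $N(x,\cdot)$ is largest at $h=\min\{x,b\}$, and $N\le0$ everywhere.

*Step 2: the inequality.* Lemmas A.1 and 2.1 give
$$J^g+Y_0-\xi G_0-\Phi_I(X_0)\le\mathbb E^g\Big[\int_0^\tau\big(H^\Phi-(1+\xi)u\big)\mathrm dt\Big].$$
If $\kappa=0$, the integrand is at most $\lambda N(X,h)\le0$, because $\theta\Phi_{j-1}(Z)\le\Phi_{j-1}(X-h)$. If $\kappa=1$, we use $u\ge(1-\vartheta)\delta b$ and $h\Phi_j'(X)\le\Phi_j(X)$. The integrand is then at most
$$\mu j+\vartheta\delta b-\xi(1-\vartheta)\delta b+(\lambda+\delta)F_{j-1}\le\delta b\Big(\vartheta+\Big(1+\frac1\varepsilon\Big)\frac Fb-\xi(1-\vartheta)\Big)\le0.$$
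This proves (4.5).

*Step 3: attainment.* Under $\Pi^\xi(x)$ we have $a_j\le X\le\Gamma_j$, $N(X,h)=0$ and $\theta\Phi_{j-1}(Z)=\Phi_{j-1}(X-h)$. Payments occur only where $\Phi_j'=0$. Dynkin's formula under monitoring therefore gives
$$\Phi_j(X_t)=\mathbb E^0_t\Big[\int_t^\tau\mu j\,\mathrm ds\Big]-\xi G^0_t. \tag{B.2}$$
In particular $G^0\le F/\xi$. Using (B.1), $h\ge a_j$ and $Mb\le F$, we obtain
$$h-G^0\ge b-\Big(1+\frac1\varepsilon\Big)\frac F\xi\ge\vartheta b.$$
By Lemma A.2, the good bank always monitors and $G=G^0$. Then $Y_0=\mathbb E^0[D_\tau]$, and (B.2) is equality in (4.5).

*Step 4: the attainable gaps.* Let $\zeta_j(x)$ be the gap of the forbearance contract with $j$ loans. Extend it linearly to $[0,a_j]$ and by zero beyond $\Gamma_j$, and put $\zeta_0=0$. Conditioning on the next default gives
$$\zeta_j(x)=\begin{cases}\int_0^\infty e^{-s}\zeta_{j-1}(x-b+bs)\,\mathrm ds,&x\ge b,\\ x-q_j(x)\big(b-\zeta_j(b)\big),&a_j\le x\le b.\end{cases}$$
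This proves continuity in $(\xi,x)$. Strict concavity gives $q_j(x)<x/b$ for $x<b$, so by induction $\zeta_j>0$ on $(0,\Gamma_j)$. Since $\zeta^\xi(x)\le F/\xi$, every gap in $(0,\zeta^{\xi_0}(x)]$ is attained for some $\xi\ge\xi_0$. Part (ii) now follows from (i).

*Step 5: the constant.* Write $a_j=b(1-t)$. By (B.1), $t=M/(\varepsilon\xi)+O(\xi^{-2})$ as $\xi\to\infty$. Moreover $q_j(a_j)=1-t-\varepsilon t^2/2+O(t^3)$. Substitution in (4.4) gives
$$s_j=\frac{\Phi_j(b)}b+Mt-\frac{\varepsilon\xi t^2}2+O(\xi^{-2})=\frac{\Phi_j(b)}b+\frac{M^2}{2\varepsilon\xi}+O(\xi^{-2}).$$
On $[0,b]$ we have $x\Phi_j(b)/b\le\Phi_j(x)\le s_jx$. Compare (4.2) with (3.3). By induction and dominated convergence, $\xi(\Phi_j^\xi-w_j)$ is uniformly bounded and converges pointwise to a function $A_j$, where $A_0=0$ and
$$A_j(x)=\begin{cases}\int_0^\infty e^{-s}A_{j-1}(x-b+bs)\,\mathrm ds,&x\ge b,\\[2pt] \dfrac xb\Big(A_j(b)+\dfrac{\mu^2}{2\beta\alpha_j}\Big),&x<b.\end{cases}$$
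Here we used $M^2b/(2\varepsilon)=\mu^2/(2\beta\alpha_j)$. The factor $x/b$ is the survival probability in the lottery (3.2). Hence, for $x\ge b_I$,
$$A_I(x)=\frac{\mu^2}{2\beta}\sum_{j<I}\frac{P_j(x)}{\alpha_j}.$$
The recursion also shows that $A_j>0$ on $(0,\Gamma_j)$.

By (ii), $V(x,\zeta)-v(x)$ equals $\zeta$ plus the minimum over $\xi$ of $\Phi_I^\xi(x)-w_I(x)+\xi\zeta$. Choosing $\xi=\sqrt{A_I(x)/\zeta}$ bounds this above by $(2+o(1))\sqrt{A_I(x)\zeta}$. The minimum is attained where $\zeta^\xi(x)=\zeta$, and Step 4 forces this $\xi$ to infinity as $\zeta\downarrow0$. The arithmetic–geometric mean inequality then gives the matching lower bound. ∎

**Proof of Theorem 4.1.**

*Step 1: a pointwise bound.* Let $\widetilde w_j$ equal $w_j$ on $[b_j,\infty)$, and extend it to $[0,b_j]$ by its tangent at $b_j$. Then $\widetilde w_j\le w_j+C(b_j-\cdot)^+$. Put
$$L(x,h)=\mu j-rx+\widetilde w_j'(x)(rx+\lambda h)+\lambda\big(w_{j-1}(x-h)-\widetilde w_j(x)\big),\qquad h\le x.$$
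This function is bounded above, and (3.1) gives $L\le0$ when $h\ge b$.

If $h<b$, replace $(x,h)$ by $(\max\{x,b\},b)$. Each coordinate moves by at most $b-h$, and $\widetilde w_j'$ is unchanged. Hence $L\le C\min\{1,(b-h)^+\}\le Cu$. We also have $f+\kappa\le Cu$. Therefore, for the good bank,
$$H^{\widetilde w}\le Cu+C\theta(b_{j-1}-Z)^+,$$
where the last term is absent for $j=1$.

Let $\tau^1,\tau^2,\dots$ be the default times. Their intensity is at least $\lambda_*$, so Lemma A.1 and Lemma 2.1(iii) yield
$$J^g-v(X_0)\le C\sqrt{G_0}+C\,\mathbb E^g\Big[\int_0^\tau u\,\mathrm dt+\sum_{i:\,\tau^i<\tau}\sqrt{G_{\tau^i}}\Big]. \tag{B.3}$$

*Step 2: the upper bound.* Put $\zeta=G_0$ and $\pi_n=\mathbb P^g(\tau>n)$. The process $e^{-rt}G_t$ is a non-negative supermartingale, and $G$ is bounded. The part of the integral in (B.3) over $(n,n+1]$ thus has expectation at most
$$e^r\,\mathbb E^g[G_n]\le C\min\{\pi_n,e^{rn}\zeta\}.$$
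By optional stopping and Cauchy–Schwarz, the defaults in that interval contribute at most $C\min\{\pi_n,(\pi_ne^{rn}\zeta)^{1/2}\}$. This bound also dominates the previous one. Consequently,
$$J^g-v(X_0)\le C\sum_{n\ge0}\min\big\{\pi_n,(\pi_ne^{rn}\zeta)^{1/2}\big\}.$$
Uniformly over contracts, $\pi_n\le Ce^{-an}$ for each $a\in(0,\lambda_*)$. This also holds for $a=\lambda_*$ if the minimum is attained only once.

If $r<\lambda_*$, choose $a>r$. The sum is then at most $C\sqrt\zeta$. If $a<r$, split the sum where $e^{(r+a)n}\zeta=1$. Both geometric sums are at most $C\zeta^{a/(r+a)}$. Taking $a$ close to $\lambda_*$, or equal to it when permitted, proves (ii).

*Step 3: preparation for the lower bound.* For $r=0$, part (i) follows from Theorem 4.2(iii). Let $r>0$.

Under $\Pi(x)$, the state reaches $\gamma_j$ within a bounded time unless a default occurs. At $\gamma_j$ we have $\theta=1$ for $j\ge2$. Let $E_{j,T}$ be the event that, just before $T$, the pool is alive with $j$ loans and $X=\gamma_j$. Require the first $I-j$ waiting times to lie in a suitable fixed interval, and no further default to occur before $T$. This gives $T_0$ such that
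$$\mathbb P^0(E_{j,T})\ge ce^{-\lambda_jT},\qquad T\ge T_0. \tag{B.4}$$
We now modify $\Pi(x)$ on such an event, leaving $X_0=x$. Both modifications have $h\ge b-\eta$ and $G^0\le C\eta$. For $\eta$ below a fixed $\eta_0>0$, their payments are non-negative and Lemma A.2 applies. By (A.2),
$$J^g+x=\mathbb E^0\Big[\int_0^\tau\big(\mu j-rX+\delta(b-h)^+\big)\mathrm dt\Big]. \tag{B.5}$$

*Step 4: forbearance.* Recall that $\gamma_2=b_1+b_2$. On $E_{2,T_0}$, pay $\eta$ at $T_0$. Then hold $X$ at $\gamma_2-\eta$, with $h=b_2$, $\theta=1$ and $Z=b_1-\eta$. After the next default, pay nothing until $X$ reaches $b_1$, and hold it there.

The law of the defaults is unchanged. The integrand in (B.5) rises by $r\eta$ while two loans remain, and does not fall afterwards. So $J^g\ge v(x)+c\eta$.

The suspension lasts at most $C\eta$, and during it $(b_1-h)^+\le\eta$. The gap is therefore at most $C\eta^2$. It is positive and continuous in $\eta$, so every small gap $\zeta$ is attained, with $J^g\ge v(x)+c\sqrt\zeta$.

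*Step 5: weaker incentives at a distant date.* Choose $j$ with $\lambda_j=\lambda_*$. On $E_{j,T}$, pay $\eta$ at $T$ and hold $X$ at $\gamma_j-\eta$ until the next default. Leave $\theta$ and $Z$ unchanged, so that $h=b_j-\eta$. Lemma A.2 and (B.5) give
$$G_0=e^{-rT}\,\mathbb P^0(E_{j,T})\frac{\delta_j\eta}{r+\lambda_*},\qquad J^g-v(x)=\mathbb P^0(E_{j,T})\frac{(r+\delta_j)\eta}{\lambda_*}\ge e^{rT}G_0.$$
Given a small $\zeta$, choose $T$ with $e^{-(r+\lambda_*)T}=K\zeta$, where $K$ is a large fixed constant. By (B.4), some $\eta\le\eta_0$ gives $G_0=\zeta$. Then $J^g\ge v(x)+c\zeta^{\lambda_*/(r+\lambda_*)}$. Together with Step 4, this proves (i). ∎

## Appendix C. Proofs for the screening contract

The good bank's contract can have a gap only if the bad bank's contract has one. The next lemma creates that gap at linear cost.

**Lemma C.1.** *For $x\ge b_I$ and small $\zeta>0$, there is a contract with $X_0=x$, $G_0=\zeta$ and $J^b\ge v(x)-C\zeta$.*

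**Proof.** Fix a small $\eta>0$. Until time $t$ or the first default, hold $X=x$ with $h=b_I-\eta$, and use (3.2). The required payment rate $rx+\lambda_I(b_I-\eta)-\delta_I\eta$ is non-negative. If the pool survives a default before $t$, hold $X$ at its new value and liquidate at the next default. If no default occurs by $t$, start $\Pi(x)$.

For small $t$, Lemma A.2 gives $G_0=\delta_I\eta\int_0^te^{-(r+\lambda_I)s}\mathrm ds$. Choose $t\le C\zeta$ so that this equals $\zeta$. With probability $1-O(t)$ the contract continues as $\Pi(x)$, and the other continuation profits are bounded. Hence $J^b\ge v(x)-Ct$. ∎

A lump sum at time $0$ raises $X_0$ and $Y_0$ by its amount and does not affect effort.

**Lemma C.2.** *Let $x\ge b_I$, with $x<\Gamma$ if $r=0$. There is a pair of contracts such that each type strictly prefers her own, each receives more than $x$, and the investor earns at least $v(x)+cp_g^{1/(1-\nu)}$.*

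**Proof.** Give the good bank a contract from Theorem 4.1(i) with gap $\zeta$, plus a lump sum $2\zeta$. Give the bad bank the contract of Lemma C.1 with gap $3\zeta$, plus a lump sum $3\zeta$. The four numbers in (2.2) are
$$x<x+\zeta<x+2\zeta<x+3\zeta.$$
The profit is at least $v(x)+cp_g\zeta^\nu-C\zeta$. Take $\zeta=(c'p_g)^{1/(1-\nu)}$ with $c'>0$ small. ∎

**Proof of Theorem 5.1.** Consider an optimal menu. If $\Psi_b$ is on the upper boundary, then (2.2) and (U1) put $\Psi_g$ at the same point. It therefore suffices to exclude that $\Psi_g$ lies at a boundary point $(x,y)$, with $x<\Gamma$ if $r=0$.

*Step 1: the lowest point.* Suppose $x=\ell_I$. By (2.2), both contracts have $Y_0\le\vartheta\ell_I$. Shirking until the first default already gives the good bank this amount. So neither contract pays anything or survives that default, and the investor earns $\mu I/(\lambda_I+\delta_I)$. Offering both types the contract with no payments and no early liquidation gives them no less. It gives the investor strictly more, since $I\ge2$.

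*Step 2: moving off the boundary.* Suppose $x>\ell_I$. We claim that for small $\zeta$ there is $\sigma\in(0,C\zeta]$ with two properties.

(a) Any contract at $(x,y)$ can be replaced by one at $(x,y-\sigma)$ that raises $J^g$ by at least $c\zeta^\nu$.

(b) Any contract at $(x,y)$ can be replaced by one at $(x,y-\sigma)$ that lowers $J^b$ by at most $C\zeta$.

If $x\ge b_I$, the original profits are at most $v(x)$. Theorem 4.1(i) and Lemma C.1 then give the claim with $\sigma=\zeta$.

If $x<b_I$, make these replacements in the continuation contract at the time $t_*$ when the pair reaches $(b_I,b_I)$, as described in (U2). Before $t_*$, the process $X$ and the bad bank's effort are unchanged. The good bank's value solves
$$Y'=(r+\lambda_I)Y-\delta_I(\vartheta b_I-Y)^+,$$
and she monitors once $Y\ge\vartheta b_I$. Lowering the terminal value to $b_I-\zeta$ shifts this trajectory in time by $O(\zeta)$. Thus $Y_0$ falls by some $\sigma\in(0,C\zeta]$. The revenue before $t_*$ and the probability of reaching $t_*$ change by $O(\zeta)$. Since that probability is positive and $\nu<1$, the claim follows.

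*Step 3: restoring truth-telling.* Apply (a) to $\Psi_g$ and add a lump sum $\sigma$. Its values become $(x+\sigma,y)$. For the bad bank there are three cases.

* If $X_0(\Psi_b)>x$, keep $\Psi_b$.
* If $X_0(\Psi_b)=x$ and $Y_0(\Psi_b)<y$, add a lump sum $\sigma$ to it.
* If $\Psi_b$ is at $(x,y)$, apply (b) and add a lump sum $\sigma$.

For small $\zeta$, both (2.2) and the participation constraints hold. The profit rises by at least $cp_g\zeta^\nu-C\zeta>0$, a contradiction.

Finally, a contract under which the bad bank always monitors has zero gap and so lies on the upper boundary. This gives the statement on shirking. ∎

**Proof of Lemma 5.1.** Assumption 5.1 implies $(\varepsilon\mu-\beta)I>r\varepsilon b_I$, that is, $M>1+r/\lambda_I$. Hence $v(b_I)\ge Q_I(b_I)-b_I>0$.

Apply Lemma A.1 to the bad bank with $\varphi=w$. When she monitors, $H^w\le0$ by (3.1). When she shirks, put $\eta=b-h>0$ and $p=w_j'(X)$. Use $Q_j\le w_j$ at the point $\min\{X+\eta,\,b+\gamma_{j-1}\}$, which is at most $\Gamma$. With monotonicity and concavity, this gives
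$$\theta w_{j-1}(Z)\le w_{j-1}(X-h)\le w_j(X)+p\eta-\frac{\mu j-r\Gamma}{\lambda}.$$
Since $\lambda h-\delta\eta=\lambda b-(\lambda+\delta)\eta$, the terms in $p\eta$ cancel in $H^w$. Moreover $pX\le F$ and $pb\le F$. Therefore
$$H^w\le(\mu+\beta)j+p(rX+\lambda b)-(1+\varepsilon)(\mu j-r\Gamma)\le-(\varepsilon\mu-\beta)j+(r+\lambda)F+r(1+\varepsilon)\Gamma.$$
By Assumption 5.1 this is at most $-cj$, and the lemma follows. ∎

**Proof of Theorem 5.2.** Let $x$ maximise $v$ on $[x_R,\infty)$. If $r=0$, then $x<\Gamma$, because $x_R<\Gamma$, $v$ is $C^1$ on $[b_I,\infty)$, and $v'=-1$ on $[\Gamma,\infty)$. Lemma C.2 gives the lower bound.

For the upper bound, take any menu and write $X^i=X_0(\Psi_i)$ and $S=S(\Psi_b)$. By (2.2) and Lemma 2.1(i), both $G_0(\Psi_g)$ and $X^b-X^g$ lie in $[0,CS]$. Since $w_I$ is non-decreasing, $v(X^g)\le v(X^b)+CS$.

We also have $v(X^b)\le v_{\mathrm m}$. Indeed, if $X^b\ge b_I$, then $X^b\ge x_R$. Otherwise $x_R=b_I$, and $v(X^b)=X^bv(b_I)/b_I\le v(b_I)$.

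As $S$ is bounded and $p_b\ge1/2$, Lemma 5.1 and Theorem 4.1(ii) bound the profit by
$$v_{\mathrm m}-cS+Cp_gS^\nu.$$
Maximising over $S$ gives the upper bound on $v_0$. For a menu earning at least $(v_0+v_{\mathrm m})/2$, the lower bound gives $Cp_gS^\nu-cS\ge c'p_g^{1/(1-\nu)}$. This implies both bounds on $S$. ∎

## Appendix D. Proof for competing investors

**Proof of Theorem 6.1.** If $r=0$, Assumption 5.1 gives $\varepsilon\mu>\beta$, so $F>\Gamma$. The contract $\Pi(F)$ gives both types $F$ and breaks even. By (4.1), any contract giving a type more than $F$ loses money on her. So this is an equilibrium.

Let $r>0$ and suppose that an equilibrium exists. The concave function $v$ is positive at $b_I$ and has a unique zero $x_0>b_I$. If $Y_0(\Psi_g)<x_0$, then $\Pi(x)$ with $x$ slightly below $x_0$ attracts the good bank and earns $v(x)>0$ from either type. Hence
$$x_0\le Y_0(\Psi_g)\le X_0(\Psi_b).$$

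Suppose first that $J^b(\Psi_b)\ge0$. Lemma 5.1 forces $X_0(\Psi_b)\le x_0$, so both types receive exactly $x_0$. Lemma C.2 at $x_0$ then gives a profitable entry.

Otherwise the two contracts coincide, and $J^g>0$. Their gap is positive, since zero gap would give $J^g\le v(X_0)\le0$. Put $a=r+\lambda_I$. An entrant can offer the same contract after a short delay $t$, with no payments during the delay and liquidation at any default in it. Since $Y_0>b_I$, both types monitor during the delay, and their values are $e^{-at}X_0$ and $e^{-at}Y_0$.

Add an initial lump sum $(1-e^{-at})(X_0+Y_0)/2$. The good bank strictly prefers the resulting offer, and the bad bank strictly prefers the original contract. As $t\downarrow0$, the entrant's profit tends to $p_gJ^g>0$. This contradicts equilibrium. ∎
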